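\documentclass[aps,prl,preprint,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm I}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\mathrm d}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tp}{{\mathsf T}}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fc}{\mathfrak c}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Lyapunov Spectra of Random Neural Networks with Prescribed Gains:\\
Large-Size Limit, Maximal Exponent, and a Sharp Replay Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the Schr\"odinger formula of Sompolinsky, Crisanti, and
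Sommers gives the large-size limit of the true maximal Lyapunov exponent
for the continuous-time tangent equation of a random neural network with
prescribed gains. The connectivity is Gaussian and quenched, and time is
sent to infinity before the size. The gains are independent of the
connectivity and of one another. Each is a smooth, positive,
nondegenerate function of a smooth stationary Gaussian process with
spectral density at least $ce^{-C|\omega|^p}$; the paths may be analytic.
Under these assumptions the full spectrum converges, the long-time and
large-size limits commute, and the extreme exponents converge to the
endpoints of the limiting spectrum. For gains drawn from a chaotic
solution of noise-free mean-field theory, accelerating the histories
produces a sharp transition at a rate $a_c>1$. Below it a positive
fraction of the exponents is positive. Above it all exponents are
negative, except with exponentially small probability. At the onset of
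chaos, $a_c\to5$. The proofs rest on a finite-time error bound, valid at
every rank, that follows from convexity. The autonomous network, whose
gains depend on the connectivity, is not covered.
\end{abstract}
\maketitle

\paragraph{Introduction.}
The Lyapunov exponents of a network are defined by following it for an
infinite time at fixed size $N$. Dynamical mean-field theory (DMFT)
proceeds in the opposite order. In this way Sompolinsky, Crisanti, and
Sommers expressed the maximal exponent of a random rate network through a
Schr\"odinger ground state \cite{SCS,CS}. They also argued that a positive
value signals a macroscopic number of unstable directions, as simulations
later confirmed \cite{Engelken}. Wang and Dai \cite{WD} and Clark
\cite{Clark} have now obtained mean-field equations for the whole
spectrum. Both works assume an exchange of limits.

Wang and Dai also introduce a replay experiment. They drive the tangent
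equation with independent DMFT gain histories and change the playback
speed. Instantaneous statistics stay the same, yet the number of positive
exponents falls. A few positive exponents survive at their highest speed,
and they leave open whether there is a sharp transition. Deciding this
takes more than convergence of the bulk. One must exclude even a single
exponent beyond the mean-field edge, and show that order $N$ exponents
come close to it.

We prove both statements, together with the exchange of limits, for this
continuous-time replay model. The obstacle is that directions expanded
during one long interval might be contracted during the next. No
fixed-time calculation sees such a cancellation. The connectivity is
never refreshed, and the gains supply only $N$ smooth random functions,
whose past may determine their future \cite{Yadav}. We show that they
nevertheless keep the expanding subspaces of consecutive intervals in
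general position. The estimate is accurate enough at small rank to reach
the spectral edge.

The closest rigorous results that we know concern products of independent
matrices. Their spectra were computed with time taken to infinity first
\cite{Newman,IN} and with size taken to infinity first \cite{Kargin}.
Hanin and Paouris \cite{HP} and Hanin and Jiang \cite{HJ} treated the
joint limit. Like them, we reduce the problem to the determinant of an
overlap between two frames. Their small-ball estimates use a new matrix
with independent entries at each step, which is not available here.
Stabilization by fluctuations of the interactions themselves has been
studied in Ref.~\cite{Ferraro}.

\paragraph{Model and assumptions.}
For a coupling $g>0$ and a replay rate $a>0$, consider
\begin{equation}
 \dot u=[-\Id+WD(t)]u,\qquad D(t)=\diag\big(\psi(x_i(at))\big).
 \label{eq:model}
\end{equation}
Here $W_{ii}=0$ and $W_{ij}=g\xi_{ij}/\sqrt N$, with independent standard
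real Gaussians $\xi_{ij}$. The $x_i$ are independent copies of a centered
stationary Gaussian process $x$, and are independent of $W$. Throughout
we make two assumptions.

(A1) The function $\psi:\R\to(0,1]$ is smooth with bounded derivatives of
every order. For some $\gamma\in(0,1]$ and all $h>0$,
\[
 \PP\{\psi(x(0))<h\}+\PP\{|\psi'(x(0))|<h\}\le Ch^\gamma .
\]

(A2) The covariance is $C_x(\tau)=\int e^{i\omega\tau}f(\omega)\,\dd\omega$,
where $f$ has finite moments of every order and
$f(\omega)\ge ce^{-C|\omega|^p}$ for some $c,C>0$ and $p\ge1$.

Assumption (A1) holds for $\psi(x)=\sech^2x$ and for $\psi(x)=e^{-x^2/2}$.
Assumption (A2) allows $C_x(\tau)=e^{-\tau^2}$, whose paths are entire.
Theorem~\ref{th:dmft} verifies it for the DMFT process. We write
$d(t)=\psi(x(t))$, $\bar d=\E d(0)$, and $C_d(\tau)=\E[d(0)d(\tau)]$.

Let $M(t,s)$ be the propagator of $\dot u=WD(t)u$, and let $s_i$ denote
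singular values in decreasing order. The exponents of
Eq.~\eqref{eq:model} are
\begin{equation}
 \lambda_i^{(T)}=-1+\frac1T\log s_i(M(T,0)),\qquad
 \lambda_i=\lambda_i^{(\infty)}=\lim_{T\to\infty}\lambda_i^{(T)}.
\end{equation}
The process $(x_1,\dots,x_N)$ is mixing because it has a spectral density.
Hence the limits exist almost surely and depend only on $W$
\cite{Oseledets}. The symbol $\E_x$ averages over histories at fixed $W$.

\paragraph{Finite-time error at every rank.}
Subadditivity makes the quantity
\begin{equation}
 \Delta_k(T)=\frac1k\sum_{i\le k}\big(\E_x\lambda_i^{(T)}-\lambda_i\big)
\end{equation}
nonnegative for every $W$. Our main estimate bounds it from above.

\begin{theorem}\label{th:uniform}
Assume (A1) and (A2), and fix $g,a>0$ and $\theta\in(0,1)$. There are
$C,c>0$ such that, for all $1\le k\le N$ and $T\ge1$,
\begin{equation}
 \E\Delta_k(T)\le\frac CT\Big(\frac Nk\Big)^{\theta}+Ce^{-cN}.
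 \label{eq:uniform}
\end{equation}
\end{theorem}

Thus the observation time needed for any fixed fraction of the spectrum
does not grow with $N$. For the proof we join two intervals and study the
$k\times k$ overlap $Y$ of their expanding subspaces. The function
$\Tr(Y^\tp Y+\eta^2)^{1/2}$ has bounded slope, but its curvature is of
order $1/\eta$ at singular values below $\eta$. Integration by parts in
the histories therefore limits the number of such values, provided the
histories move $Y$ in the relevant directions.
Appendices~\ref{app:convex}--\ref{app:join} establish these steps.

\paragraph{Stationary spectrum and maximal exponent.}
At fixed $T$, the large-$N$ limit is described by free probability. Let
$\fc$ be a standard circular element, free from the algebra of bounded
functions of one history, and define
\begin{equation}
 \partial_t\fm(t,s)=g\,\fc\,d(at)\,\fm(t,s),\qquad \fm(s,s)=1.
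 \label{eq:free}
\end{equation}
Let $\rho_T$ be the law of $-1+T^{-1}\log|\fm(T,0)|$. This is the
finite-time mean-field spectrum, which the contour equation of
Ref.~\cite{WD} describes after discretization of time. The two-copy
prediction for the maximal exponent is
\begin{equation}
 \lambda_e(a)=-1+\sqrt{1-E_0(a)},\qquad
 E_0(a)=\inf\operatorname{spec}\big[-a^2\partial_\tau^2+1-g^2C_d(\tau)\big].
 \label{eq:edge}
\end{equation}

\begin{theorem}\label{th:limit}
Assume (A1) and (A2), and fix $g,a>0$. As $T\to\infty$, $\rho_T$ converges
weakly to a compactly supported law $\rho$, and the following hold.

(i) Let $T_N\to\infty$ at any rate, with $T_N=\infty$ allowed. Then, in
probability,
\[
 \frac1N\sum_i\delta_{\lambda_i^{(T_N)}}\to\rho,\qquad
 \lambda_1^{(T_N)}\to\lambda_e(a).
\]

(ii) The law $\rho$ is symmetric about $-1$. The endpoints of its support
are $\lambda_e$ and $-2-\lambda_e$, and $\lambda_N\to-2-\lambda_e$ in
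probability. For some $c>0$ and all small $\varepsilon>0$,
$\rho([\lambda_e-\varepsilon,\lambda_e])\ge c\varepsilon^5$.

(iii) For each $\varepsilon>0$ there are $C,c>0$ with
$\PP\{\lambda_1>\lambda_e+\varepsilon\}\le Ce^{-cN}$.
\end{theorem}

The two-copy equation gives the growth rate of the mean squared singular
value of $\fm$. Appendix~\ref{app:edge} shows that the norm of $\fm$
exceeds the root mean square by at most a power of $T$. This excludes
outliers. It also forces a fraction of at least $cT^{-4}$ of the singular
values to grow at the edge rate. Since $\theta$ is arbitrary,
Eq.~\eqref{eq:uniform} carries this fraction to infinite time. We do not
expect the power $5$ in (ii) to be optimal.

\paragraph{A transition driven by temporal memory.}
The rate $a$ affects neither the law of the Jacobian at a given time nor
the sum of the exponents. It can still decide stability.

\begin{theorem}\label{th:replay}
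Assume (A1) and (A2). The function $\lambda_e(a)$ is continuous and
strictly decreasing, with limits $-1+g\sqrt{C_d(0)}$ as $a\to0$ and
$-1+g\bar d$ as $a\to\infty$. If $g\bar d<1<g\sqrt{C_d(0)}$, its unique
zero is given by
\begin{equation}
 a_c^2=\sup_{0\ne\Psi\in H^1(\R)}
 \frac{\int(g^2C_d-1)\Psi^2\,\dd\tau}{\int(\Psi')^2\,\dd\tau}.
 \label{eq:ac}
\end{equation}
For $a<a_c$, there is $c>0$ such that at least $cN$ exponents are positive
with probability tending to one. The sum of the positive exponents and
the Kaplan--Yorke dimension, divided by $N$, converge in probability to
positive constants. For $a>a_c$, all exponents are negative with
probability at least $1-Ce^{-cN}$.
\end{theorem}

Now let the activation be $\phi=\tanh$ or
$\phi(x)=\int_0^xe^{-y^2/2}\dd y$, and put $\psi=\phi'$. By a
\emph{chaotic DMFT process} we mean a nonzero centered stationary Gaussian
process whose continuous covariance satisfies
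\begin{equation}
 C_x-C_x''=g^2\E[\phi(x(0))\phi(x(\tau))],\qquad
 \lim_{|\tau|\to\infty}C_x(\tau)=0.
 \label{eq:dmft}
\end{equation}
This is the standard activity input for $g>1$ \cite{SCS,CS,WD}. We take it
as given and do not construct it.

\begin{theorem}\label{th:dmft}
For either activation, every chaotic DMFT process satisfies (A1) and (A2),
and Theorem~\ref{th:replay} applies with $1<a_c<\infty$. Along any family
of such processes with $g\downarrow1$, and for each fixed $a>0$,
\begin{equation}
 a_c\to5,\qquad
 \frac{\lambda_e(a)}{\lambda_e(1)}\to\frac{(\sqrt{a^2+24}-a)^2-4}{12}.
 \label{eq:five}
\end{equation}
\end{theorem}

In particular, replay at the natural speed is extensively unstable at
every coupling. The rates $1,3$ and $8$ simulated in Ref.~\cite{WD} lie on
opposite sides of the limiting threshold $5$, although we have not
evaluated $a_c$ at the coupling $g=1.3$ used there.

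\paragraph{Discussion.}
For prescribed gains satisfying (A1) and (A2), three quantities coincide:
the two-copy growth rate, the edge of the extensive spectrum, and the
limit of the true maximal exponent. The two-time correlation $C_d$
therefore decides between complete stability and extensive instability
whenever $\lambda_e\ne0$. There is no interval of replay rates with only a
few unstable directions.

The independence of histories and connectivity is used in the integration
by parts, in Lemma~\ref{lem:spread}, and in the exclusion of outliers. We
make no claim about the infinite-time spectrum of the autonomous network.
We also do not prove that the number of positive exponents is monotone in
$a$, or that the time step of the stationary Dyson equation can be sent to
zero last. Our limit $\rho$ is defined directly in continuous time. The
appendices contain the proofs.

\appendix
\setcounter{secnumdepth}{2}
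\section{Convexity and the connectivity}
\label{app:convex}

Rescaling time preserves (A1) and (A2), so we set $a=1$ until
Appendix~\ref{app:replay}. Constants $C,c>0$ may depend on $g,\psi,f$, and
$\theta$. Unless stated otherwise they do not depend on $N,k,T$ or on the
small parameters $h,\alpha,\eta$. We take $N$ large; bounded $N$ is
covered by the last term of Eq.~\eqref{eq:uniform}. The operator, trace,
and Hilbert--Schmidt norms are $\norm\cdot$, $\norm\cdot_1$, and
$\norm\cdot_2$.

\subsection{Curvature at small singular values}
For a real square matrix $Y$, let $m_Y(\eta)$ count its singular values in
$[0,\eta]$. Let $P$ and $Q$ project onto the corresponding left and right
singular vectors, and set $J_\eta(Y)=\Tr(Y^\tp Y+\eta^2)^{1/2}$.

\begin{lemma}\label{lem:convex}
Along any $C^2$ family $Y(w)$,
\[
 |\partial_wJ_\eta|\le\norm{\partial_wY}_1,\qquad
 \partial_w^2J_\eta\ge\frac1{3\eta}\norm{P(\partial_wY)Q}_2^2
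 -\norm{\partial_w^2Y}_1 .
\]
\end{lemma}
\begin{proof}
Put $A=\left(\begin{smallmatrix}0&Y\\Y^\tp&0\end{smallmatrix}\right)$ and
$j(s)=(s^2+\eta^2)^{1/2}$, so that $2J_\eta=\Tr j(A)$. The first bound
follows from $|j'|\le1$. In an eigenbasis of $A$, with eigenvalues $\mu_l$,
\[
 2\partial_w^2J_\eta=\Tr[j'(A)\partial_w^2A]
 +\sum_{l,l'}\frac{j'(\mu_l)-j'(\mu_{l'})}{\mu_l-\mu_{l'}}
 |(\partial_wA)_{ll'}|^2 .
\]
The divided differences are nonnegative. They are at least
$2^{-3/2}/\eta$ when both eigenvalues lie in $[-\eta,\eta]$. The spectral
projection of $A$ on this interval is $P\oplus Q$.
\end{proof}

We use this lemma to obtain estimates of Wegner type \cite{Wegner}.
Compressing a derivative between left and right kernels is also the
mechanism behind the absence of atoms in free probability \cite{MSW}.

\subsection{Typical connectivity matrices}
Set $K=4g$. Let $\mathcal G$ be the event that $\norm W\le K$, that every
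column of $W$ has length at least $g/2$, and that
\begin{equation}
 |W_{SJ}z|\ge\kappa_0|z|,\qquad |(W^\tp)_{SJ}z|\ge\kappa_0|z|
 \label{eq:blocks}
\end{equation}
for all $z\in\R^J$ and all disjoint index sets with
$|S|=\lceil0.48N\rceil$ and $|J|=\lceil0.46N\rceil$.

\begin{lemma}\label{lem:W}
For a small constant $\kappa_0>0$, $\PP(\mathcal G^c)\le Ce^{-cN}$.
Moreover, $\E[1_{\mathcal G}\,m_W(\eta)^2]\le CN^2\eta$ for $\eta\le g/4$.
\end{lemma}
\begin{proof}
The norm and column bounds are standard. The block $W_{SJ}$ avoids the
diagonal, so $\PP\{|W_{SJ}z|\le2\kappa_0\}\le(C\kappa_0)^{|S|}$ for a fixed
unit vector $z$. A $\kappa_0/K$-net of the sphere has at most
$(3K/\kappa_0)^{|J|}$ points, and there are at most $3^N$ pairs $(S,J)$.
The union bound is exponentially small if $\kappa_0$ is small. The same
applies to $W^\tp$.

Next apply Lemma~\ref{lem:convex} to $Y=W$ in each variable $\xi_{ij}$.
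Gaussian integration by parts gives
\[
 \frac{g^2}{3N\eta}\E\sum_{i\ne j}P_{ii}Q_{jj}
 \le\E\sum_{i\ne j}\xi_{ij}\partial_{\xi_{ij}}J_\eta
 \le\E\norm W_1\le gN .
\]
On $\mathcal G$ we have $g^2/4\le|We_j|^2\le\eta^2+K^2(1-Q_{jj})$, so
$Q_{jj}\le1-c$. With $m=m_W(\eta)$, the sum on the left is then at least
$m^2-(1-c)m\ge cm^2$.
\end{proof}

\section{Response of the tangent flow to one history}
\label{app:response}

Write $M(t)=M(t,0)$. A perturbation of $x_i$ at time $t$ acts through the
rank-one matrix
\begin{equation}
 F_i(t)=\psi'(x_i(t))\,M(t)^{-1}We_ie_i^\tp M(t).
\end{equation}
For vectors $u_0,\tilde v$, its matrix elements are
\begin{equation}
 \tilde v^\tp F_i(t)u_0=\psi'(x_i(t))\,v_i(t)\,u_i(t),
 \label{eq:product}
\end{equation}
where $u(t)=M(t)u_0$ and $v(t)=W^\tp M(t)^{-\tp}\tilde v$ solve
\begin{equation}
 \dot u=WDu,\qquad \dot v=-W^\tp Dv. \label{eq:dual}
\end{equation}
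We must prevent $u$ and $v$ from occupying disjoint sets of sites. We do
so by showing that each occupies more than half of the network.

\subsection{Spreading of tangent vectors}
Let $B_h$ be the set of sites at which $\psi(x_i(0))<h$, or
$|\psi'(x_i(0))|<h$, or $|\dot x_i(0)|>1/h$.

\begin{lemma}\label{lem:spread}
Let $W\in\mathcal G$ and let $h$ be below a small constant. With
probability at least $1-h$ over the histories, every solution of
$\dot u=WDu$ with $|u(0)|=1$ and $u(0)=0$ on $B_h$ satisfies
\begin{equation}
 \max_{r\le2}|u_i^{(r)}(0)|\ge h^{10}/\sqrt N \label{eq:spread}
\end{equation}
at more than $0.52N$ sites. The same holds with $-W^\tp$ in place of $W$.
\end{lemma}
\begin{proof}
Put $\varepsilon=h^{10}$, evaluate everything at $t=0$, and condition on
all $x_i(0)$. The velocities $\dot x_i$ remain independent nondegenerate
Gaussians, and $\dot D=\diag(\psi'(x_i)\dot x_i)$. We use only
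$\norm W\le K$ and Eq.~\eqref{eq:blocks}, which also hold for $-W^\tp$.

Suppose Eq.~\eqref{eq:spread} fails on a set $S$ of size
$\lceil0.48N\rceil$. Let $I=S^c$ and $y=u_I$. The restrictions to $S$ of
$u$, $\dot u=WDu$, and $\ddot u=W(\dot Du+D\dot u)$ have length at most
$\varepsilon$. Since $|\dot D_{ii}|\le C/h$ off $B_h$, we obtain
\begin{gather}
 \tfrac12\le|y|\le1,\qquad |W_{SI}Dy|\le(1+K)\varepsilon,
 \label{eq:first}\\
 |W_{SI}(\dot Dy+DW_{II}Dy)|\le C\varepsilon/h. \label{eq:second}
\end{gather}

\emph{A net.} Fix $S$ and a possible value $B$ of $B_h$. Let $\mathcal Y$
be the set of vectors supported in $I\setminus B$ that satisfy
Eq.~\eqref{eq:first}. It does not depend on the velocities. Split
$I=I_1\cup I_2$ with $|I_1|=\lceil0.46N\rceil$ and $|I_2|\le0.06N$.
Suppose $y,y'\in\mathcal Y$ and $|(Dy-Dy')_{I_2}|\le2\varepsilon$.
Equation~\eqref{eq:blocks} for $W_{SI_1}$ then gives
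$|Dy-Dy'|\le C\varepsilon$, and hence $|y-y'|\le C\varepsilon/h$.
Thus $\mathcal Y$ contains a $C\varepsilon/h$-net with at most
$(3/\varepsilon)^{0.06N}$ points. If $B_h=B$ and Eq.~\eqref{eq:second}
holds for some $y\in\mathcal Y$, it holds at a net point with right side
$C\varepsilon/h^2$.

\emph{A small-ball bound.} Fix $y\in\mathcal Y$ and put $z=Dy$, so that
$|z|\ge h/2$. Let $J\subset I$ index the $\lceil0.46N\rceil$ largest
entries of $z$ in absolute value. Each of these is at least
$c_1h/\sqrt N$ for a small constant $c_1$. Otherwise
$|z_{I\setminus J}|\le c_1h$, and Eq.~\eqref{eq:blocks} would give
\[
 \kappa_0(h/2-c_1h)\le(1+K)\varepsilon+Kc_1h,
\]
which is false. Consequently $|\psi'(x_i)y_i|\ge c_1h^2/\sqrt N$ on $J$.
The linear map $\dot x_J\mapsto W_{SJ}(\dot Dy)_J$ therefore has least
singular value at least $ch^2/\sqrt N$. Given the other velocities, the
inequality at a net point confines $\dot x_J$ to a ball of radius
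$C\sqrt N\varepsilon/h^4$. This has probability at most $(Ch^6)^{0.46N}$.

A union bound over $S$, $B$, and the net gives
\[
 4^N(3h^{-10})^{0.06N}(Ch^6)^{0.46N}\le(Ch^2)^N\le h.\qedhere
\]
\end{proof}

\subsection{Detection by smooth perturbations}
Fix an integer $L>900p/(\gamma\theta)$. Let $\chi$ have Fourier transform
$\exp(-\omega^{2L})$, and put $\chi_n(t)=n\chi(nt)$. Then $\int\chi=1$ and
the moments of orders $1,\dots,2L-1$ vanish. Shifting the Fourier contour
shows that $\chi$ and its derivatives decay faster than any exponential.
Define
\begin{equation}
 X_{inr}=\int_{-T}^T\chi_n^{(r)}(t)F_i(t)\,\dd t,\qquad 0\le r\le4.
\end{equation}
We write $\Pi_{\mathcal U}$ for the orthogonal projection onto a subspace
$\mathcal U$.

\begin{lemma}\label{lem:response}
Let $\alpha>0$ be below a small constant, and put $h=\alpha^{3/\gamma}$
and $n=\lceil h^{-100/L}\rceil$. There is an event
$\mathcal E_\alpha\subset\mathcal G$ with
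$\PP(\mathcal G\setminus\mathcal E_\alpha)\le C\alpha$ on which
\begin{equation}
 \sum_{i=1}^N\sum_{r=0}^4\norm{\Pi_{\mathcal V}X_{inr}\Pi_{\mathcal U}}_2^2
 \ge\frac{Nh^{400}}{100} \label{eq:response}
\end{equation}
for all $T\ge1$ and all subspaces $\mathcal U,\mathcal V\subset\R^N$ of
dimension at least $\alpha N$. Values $\alpha<1/N$ are allowed.
\end{lemma}
\begin{proof}
\emph{The event.} Let $Z_i$ be the supremum, over $t\in\R$ and
$r\le2L+4$, of
\[
 e^{-(K+1)|t|}\Big(|\partial_t^r\psi'(x_i(t))|
 +|e_i^\tp\partial_t^rM(t)|+|\partial_t^rM(t)^{-1}We_i|\Big).
\]
A derivative of $M^{\pm1}$ is the product of $M^{\pm1}$ and a polynomial in
$W,D,\dot D,\dots$. The entries of these diagonal matrices are stationary
and have all moments. H\"older's inequality for normalized Schatten norms
gives $\E_x\norm{\partial_t^rM^{\pm1}}_2^2\le C_rNe^{2K|t|}$ on
$\mathcal G$. The one-dimensional Sobolev inequality then gives
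$\E_x\sum_iZ_i^2\le CN$.

Let $\mathcal E_\alpha$ be the part of $\mathcal G$ on which both
conclusions of Lemma~\ref{lem:spread} hold and
\[
 |B_h|\le\alpha N/4,\qquad m_W(h)\le\alpha N/4,\qquad
 \sum_iZ_i^2\le N/\alpha .
\]
Each site lies in $B_h$ with probability at most $Ch^\gamma=C\alpha^3$.
Markov's inequality and Lemmas~\ref{lem:W} and~\ref{lem:spread} give the
stated probability.

\emph{Common sites.} The vectors of $\mathcal U$ that vanish on $B_h$ form
a subspace of dimension at least $\alpha N/2$. Likewise, $\mathcal V$ has a
subspace of dimension at least $\alpha N/2$ on which
$|W^\tp\tilde v|\ge h|\tilde v|$ and $W^\tp\tilde v=0$ on $B_h$. Choose
orthonormal bases of these two subspaces.

Let $p_i$ be the fraction of the first basis whose solutions $u$ satisfy
Eq.~\eqref{eq:spread} at site $i$. Define $q_i$ in the same way for the
solutions $v$, with $h^{11}$ in place of $h^{10}$. Every pair of basis
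vectors shares at least $0.04N$ such sites, so $\sum_ip_iq_i\ge0.04N$.
Hence $p_i,q_i\ge0.02$ on at least $0.02N$ sites. Discard $B_h$ and the at
most $0.005N$ sites with $Z_i^2>200/\alpha$. At least $0.01N$ sites remain.

Fix one of them. Then $Z_i\le1/h$ and $|\psi'(x_i(0))|\ge h$. Summing
squares over the first basis shows that one of the three functionals
$u_0\mapsto u_i^{(r)}(0)$, $r\le2$, has norm at least
$c\sqrt\alpha\,h^{10}$ on $\mathcal U$. The corresponding bound on
$\mathcal V$ is $c\sqrt\alpha\,h^{11}$. We can therefore choose unit
vectors $u_0\in\mathcal U$ and $\tilde v\in\mathcal V$, depending on $i$,
with
\[
 \max_{r\le2}|u_i^{(r)}(0)|\ge h^{12},\qquad
 \max_{r\le2}|v_i^{(r)}(0)|\ge h^{12}.
\]

\emph{The product.} Let $\zeta(t)$ be the function in
Eq.~\eqref{eq:product}. Take the Taylor polynomials of degree four of its
three factors, and substitute $t=\varrho s$ with $\varrho\le1$. Their
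coefficient norms are at least $ch^{12}$, $c\varrho^2h^{12}$, and
$c\varrho^2h^{12}$. By compactness, the norm of a product of polynomials of
bounded degree is at least a constant times the product of the norms.
The product thus has norm at least $c\varrho^4h^{36}$. Its terms of degree
five or more have norm at most $C\varrho^5h^{-3}$. Taking $\varrho$ to be a
small multiple of $h^{39}$ shows that
\[
 \max_{r\le4}|\zeta^{(r)}(0)|\ge ch^{192}.
\]

Finally, $|\zeta^{(r)}(t)|\le Ch^{-3}e^{3(K+1)|t|}$ for $r\le2L+4$. Extend
the integral below to $\R$, integrate by parts, and use the vanishing
moments of $\chi$. For $T\ge1$ and $r\le4$, this gives
\[
 \int_{-T}^T\chi_n^{(r)}\zeta\,\dd t
 =(-1)^r\zeta^{(r)}(0)+O(h^{-3}n^{-2L}).
\]
The error is $O(h^{197})$. Thus $|\tilde v^\tp X_{inr}u_0|\ge h^{200}$ for
some $r\le4$, at each of the remaining sites.
\end{proof}

\section{Joining two time intervals}
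\label{app:join}

We now prove Theorem~\ref{th:uniform}. Write
$\Lambda_k(A)=\log\norm{\wedge^kA}=\sum_{i\le k}\log s_i(A)$.

\subsection{Reference histories}
Set $\epsilon_n=\exp(-n^{3p})$ and $b_{nr}=\epsilon_n\chi_n^{(r)}$, for
$n\ge1$ and $0\le r\le4$. Then
\begin{equation}
 \sum_{n,r}|b_{nr}(t)|\le Ce^{-(2K+1)|t|},\qquad
 \int\frac{|\widehat b_{nr}(\omega)|^2}{f(\omega)}\,\dd\omega\le C .
 \label{eq:bumps}
\end{equation}
For the second bound, $(\omega/n)^{2L}$ dominates $C|\omega|^p$ once
$|\omega|\ge C'n^2$. The integral is therefore at most
$\epsilon_n^2\exp(Cn^{2p})$. Up to normalization it is the squared
Cameron--Martin norm of $b_{nr}$.

Take independent variables $w_{inr}$, independent of $(W,x)$, with a
common smooth density supported in $[-1,1]$. Define
\begin{equation}
 x_i^\circ=x_i-\sum_{n,r}w_{inr}b_{nr}.
\end{equation}
We regard $x$ as a function of $(x^\circ,w)$. The symbol $\partial$ denotes
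the derivative in one coordinate $w_{inr}$ at fixed $x^\circ$.

Increasing this coordinate by $s$ sends $(x_i,w_{inr})$ to
$(x_i+sb_{nr},w_{inr}+s)$. By the Cameron--Martin theorem and
Eq.~\eqref{eq:bumps}, this changes the joint law by at most $C|s|$ in total
variation. Hence, at fixed $W$,
\begin{equation}
 |\E_{x,w}\,\partial\Theta|\le C\sup|\Theta| \label{eq:ibp}
\end{equation}
whenever $\Theta(x^\circ,w)$ is measurable, is $C^1$ in that coordinate,
and is bounded together with $\partial\Theta$. No regularity in $x^\circ$
is required.

\subsection{The overlap matrix}
Fix $W\in\mathcal G$ and $T\ge1$. Put $M_+=M(T,0)$ and $M_-=M(0,-T)$, and
mark the propagators of $x^\circ$ with a circle. The matrix
$R(t)=M^\circ(t)^{-1}M(t)$ solves
\[
 \dot R=(M^\circ)^{-1}W(D-D^\circ)M^\circ R .
\]
By Eq.~\eqref{eq:bumps}, the coefficient has norm at most $Ce^{-|t|}$.
Thus $R_+=R(T)$ and $R_-=R(-T)^{-1}$ satisfy
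\[
 M_+=M_+^\circ R_+,\qquad M_-=R_-M_-^\circ,\qquad
 \norm{R_\pm}+\norm{R_\pm^{-1}}\le C .
\]

Let the columns of $U$ be the top $k$ left singular vectors of
$M_-^\circ$. Let the columns of $V$ be the top $k$ right singular vectors
of $M_+^\circ$. Choose both measurably in $(W,x^\circ)$, and set
\[
 Y=V^\tp R_+R_-U .
\]
Compressing $M_+M_-$ between the two opposite singular frames gives
\begin{align}
 \Lambda_k(M_+M_-)
 &\ge\Lambda_k(M_+^\circ)+\Lambda_k(M_-^\circ)+\log|\det Y|\nonumber\\
 &\ge\Lambda_k(M_+)+\Lambda_k(M_-)-Ck+\log|\det Y| . \label{eq:join}
\end{align}

The frames do not depend on $w$ at fixed $x^\circ$. Duhamel's formula
yields $\partial(M_+M_-)=\epsilon_nM_+X_{inr}M_-$, and hence
\begin{equation}
 \partial Y=\epsilon_nV^\tp R_+X_{inr}R_-U. \label{eq:dY}
\end{equation}
The second derivative has the same outer factors. With $b=b_{nr}$, its
middle factor is
\[
 \int_{-T}^Tb^2\psi''(x_i)M^{-1}We_ie_i^\tp M\,\dd t
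 +2\iint_{-T<s<t<T}b(t)b(s)F_i(t)F_i(s)\,\dd s\,\dd t .
\]
All integrands have rank at most one, so Eq.~\eqref{eq:bumps} gives
$\norm{\partial Y}_1+\norm{\partial^2Y}_1\le C$. Apply Eq.~\eqref{eq:ibp} to
$\Theta=\partial J_\eta(Y)$. Lemma~\ref{lem:convex} gives, for every
$(i,n,r)$,
\begin{equation}
 \E_{x,w}\norm{P(\partial Y)Q}_2^2\le C\eta. \label{eq:curv}
\end{equation}

\subsection{Small singular values and the determinant}
Suppose that $m_Y(\eta)\ge\alpha N$. The ranges $\mathcal U$ of $R_-UQ$ and
$\mathcal V$ of $R_+^\tp VP$ then have dimension at least $\alpha N$.
Since $R_\pm^{-1}$ are bounded, Eq.~\eqref{eq:dY} implies
\[
 \norm{P(\partial Y)Q}_2\ge
 c\,\epsilon_n\norm{\Pi_{\mathcal V}X_{inr}\Pi_{\mathcal U}}_2 .
\]
Lemma~\ref{lem:response} holds for all subspaces simultaneously, so it
applies to these random ones. Take $h$ and $n$ as in that lemma, sum
Eq.~\eqref{eq:curv} over $i$ and $r$, and use Markov's inequality:
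\[
 \PP\big(\mathcal G\cap\{m_Y(\eta)\ge\alpha N\}\big)
 \le C\alpha+C\eta\,\epsilon_n^{-2}h^{-400}.
\]
Here $\log\epsilon_n^{-2}\le C\alpha^{-900p/(\gamma L)}$. Choose
$\eta=\exp(-\alpha^{-\theta})$. By the choice of $L$, the last term is at
most $\alpha$ for small $\alpha$. Therefore
$\E[1_{\mathcal G}m_Y(\eta)]\le C\alpha N$. Since also $m_Y\le k$, we have
\[
 \E[1_{\mathcal G}\,m_Y(e^{-y})]\le\min\{k,CNy^{-1/\theta}\}
 \qquad\text{for all }y>0.
\]
Integrating $-\log|\det Y|\le\int_0^\infty m_Y(e^{-y})\,\dd y$ gives
\[
 \E[1_{\mathcal G}\log|\det Y|]\ge-Ck(N/k)^\theta .
\]

Let $A_k(T)=\E[1_{\mathcal G}\Lambda_k(M(T))]$. Stationarity and
Eq.~\eqref{eq:join} now give
\[
 \frac{A_k(T)}T-\frac{A_k(2T)}{2T}\le\frac{Ck(N/k)^\theta}{2T}.
\]
Summing over $T,2T,4T,\dots$ proves
$\E[1_{\mathcal G}\Delta_k(T)]\le C(N/k)^\theta/T$. On $\mathcal G^c$ we
use $\Delta_k\le2\norm W$ and Lemma~\ref{lem:W}. This proves
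Theorem~\ref{th:uniform}.

\section{Free propagator, limiting spectrum, and edge}
\label{app:edge}

\subsection{The limit at fixed time}
A family of matrices converges \emph{strongly} if the normalized trace and
the operator norm of every $*$-polynomial converge to those of a family in
a $C^*$-algebra with a faithful trace. We use the following theorem of
Fan, Sun, and Wang \cite[Sec.~4.2]{FSW}, the real version of a theorem of
Male \cite{Male}. If deterministic matrices converge strongly, then almost
surely they converge strongly together with a normalized GOE matrix. The
limit of the latter is semicircular and free from the limits of the former.

A real Gaussian matrix is an off-diagonal block of a GOE matrix of twice
the size, and blocks are selected by deterministic matrix units. The
theorem therefore holds for it with a circular limit. Removing its
diagonal changes it by $o(1)$ in norm. Finitely many diagonal matrices
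whose sites carry bounded i.i.d.\ vectors converge strongly almost surely,
because the empirical law and its support both converge.

On $\{\norm W\le K\}$, the ordered product of the matrices
$\Id+W\int_{j\delta}^{(j+1)\delta}D\,\dd t$ approximates $M(T)$ in norm
within $C_T\delta$. The same holds for $\fm(T,0)$. Consequently, at fixed
$T$, the empirical law of the $\lambda_i^{(T)}$ tends to $\rho_T$, and
$\norm{M(T)}\le\norm{\fm(T,0)}+o(1)$, in probability.

Let $\Sigma_T(\alpha)$ be the integral over $[0,\alpha]$ of the decreasing
quantile function of $\rho_T$. The bound $|1+\lambda_i^{(T)}|\le\norm W$
supplies uniform integrability. Thus, in $L^1$,
\begin{equation}
 \frac1N\sum_{i\le\lceil\alpha N\rceil}\lambda_i^{(T)}\to\Sigma_T(\alpha),
 \qquad
 \Big(\lambda_1^{(T)}+1-\frac{\log\norm{\fm(T,0)}}T\Big)_+\to0.
 \label{eq:fixedT}
\end{equation}

\subsection{The ground state}
Put $\sigma=1+\lambda_e$, so that $\sigma^2$ is the top of the spectrum of
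$\partial_\tau^2+g^2C_d$. The Hermite expansion reads
$C_d=\bar d^{\,2}+\sum_{n\ge1}\beta_nC_x^n$, with $\beta_n\ge0$ not all
zero. Hence $C_d\to\bar d^{\,2}$ at infinity, and the essential spectrum
ends at $g^2\bar d^{\,2}$.

By (A2), the spectral density of $C_d-\bar d^{\,2}$ is bounded below near
zero. For the test function $\Psi=e^{-\varepsilon^2\tau^2}$ it follows that
$\int(C_d-\bar d^{\,2})\Psi^2\ge c$, whereas
$\int(\Psi')^2=O(\varepsilon)$. Thus $\sigma>g\bar d$. There is therefore a
positive, even, exponentially decaying ground state $\Psi$, which we
normalize by $\Psi(0)=1$. The identity
$\Psi=(\sigma^2-\partial^2)^{-1}(g^2C_d\Psi)$ writes it as a convolution of
$e^{-\sigma|\tau|}$ with a positive function. In particular,
\begin{equation}
 |\Psi'|\le\sigma\Psi. \label{eq:logder}
\end{equation}

\subsection{Mean square and operator norm}
Let $\tr$ denote the trace of the limiting algebra.

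\begin{lemma}\label{lem:free}
For $T\ge1$,
\[
 ce^{2\sigma T}\le\tr|\fm(T,0)|^2\le e^{2\sigma T},\qquad
 \norm{\fm(T,0)}\le CT^2e^{\sigma T}.
\]
\end{lemma}
\begin{proof}
We use the standard Fock model \cite{VDN,Shl}. Let $\mathcal H$ be the
$L^2$ space of one history, and form
$\bigoplus_{n\ge0}\mathcal H\otimes(\mathbb C^2\otimes\mathcal H)^{\otimes n}$.
Bounded functions $b$ of the history act on the first factor. For $j=1,2$
let $\ell_j\xi=1\otimes e_j\otimes\xi$, so that
\begin{equation}
 \ell_j^*\,b\,\ell_{j'}=\delta_{jj'}\E b. \label{eq:fock}
\end{equation}
In the vector state of $\Omega=1\in\mathcal H$, the operator
$\fc=\ell_1+\ell_2^*$ is circular and free from these functions. Norms in
this representation dominate those in the limiting algebra.

\emph{Mean square.} Let $\mathfrak a(t,s)$ and $\mathfrak b(t,s)$ be the
propagators generated by $g\ell_1d(t)$ and $g\ell_2^*d(t)$. We have
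$\fm\Omega=\mathfrak a\Omega$, and different orders of the Dyson series of
$\mathfrak a\Omega$ are orthogonal. Define the positivity-preserving
Volterra operator
\[
 (\mathcal JG)(t,s)=g^2\int_0^t\!\!\int_0^sC_d(t'-s')G(t',s')\,\dd s'\dd t'.
\]
Equation~\eqref{eq:fock} gives, for $0\le r\le T$,
\begin{equation}
 I_r:=\langle\fm(T,r)\Omega,\fm(T,0)\Omega\rangle
 =\sum_{n\ge0}(\mathcal J^n1_{\{t\ge r\}})(T,T)\ge0 .
 \label{eq:Ir}
\end{equation}
In particular, $H(T):=\tr|\fm(T,0)|^2=\sum_nH_n(T)$, where
$H_n(T)=(\mathcal J^n1)(T,T)$.

The function $G(t,s)=e^{\sigma(t+s)}\Psi(t-s)$ solves the two-copy
equation $\partial_t\partial_sG=g^2C_d(t-s)G$ of Refs.~\cite{SCS,CS}.
With $\beta(t)=e^{\sigma t}\Psi(t)$, it therefore satisfies
\[
 G=\beta(t)+\beta(s)-1+\mathcal JG .
\]
Write $\beta(t)=1+\int_0^\infty\beta'(r)1_{\{t\ge r\}}\dd r$ and iterate.
By Eq.~\eqref{eq:Ir} and symmetry in $t$ and $s$,
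\[
 e^{2\sigma T}=H(T)+2\int_0^T\beta'(r)I_r\,\dd r .
\]
Equation~\eqref{eq:logder} gives
$0\le\beta'(r)\le2\sigma e^{\sigma r}\Psi(r)$. Hence $H(T)\le e^{2\sigma T}$
for all $T\ge0$. Cauchy--Schwarz and stationarity then give
$I_r\le e^{\sigma(T-r)}\sqrt{H(T)}$. It follows that
\[
 e^{\sigma T}\le\sqrt{H(T)}\Big(1+4\sigma\int_0^\infty\Psi\Big),
\]
which is the lower bound.

\emph{Operator norm.} We order creation and annihilation operators, in the
spirit of strong Haagerup inequalities \cite{KS}. Because
$\ell_2^*d(t)\ell_1=0$, a word in the Dyson series of $\fm$ vanishes unless
every $\ell_1$ stands to the left of every $\ell_2^*$. Therefore
\[
 \fm(T,0)=\mathfrak b(T,0)
 +g\int_0^T\mathfrak a(T,t)\,\ell_1d(t)\,\mathfrak b(t,0)\,\dd t .
\]
For the terms of order $n$, Eq.~\eqref{eq:fock} gives the scalar identities
\[
 \mathfrak b_n(t,0)\mathfrak b_n(t,0)^*=H_n(t),\qquad
 \ell_1^*\mathfrak a_n(T,t)^*\mathfrak a_n(T,t)\ell_1=H_n(T-t).
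\]
Now $\sqrt{H_n(t)}\le(gt)^n/n!\le e^{-n}$ for $n\ge e^2gt$. Applying
Cauchy--Schwarz to the other terms gives
$\sum_n\sqrt{H_n(t)}\le C\sqrt{1+t}\,e^{\sigma t}$. Substitution proves the
norm bound.
\end{proof}

\subsection{Proof of Theorem~\ref{th:limit}}
\emph{The bulk.} Theorem~\ref{th:uniform} and Eq.~\eqref{eq:fixedT} give
\[
 \limsup_{N\to\infty}\E\Big|\frac1N\sum_{i\le\lceil\alpha N\rceil}\lambda_i
 -\Sigma_T(\alpha)\Big|\le\frac{C\alpha^{1-\theta}}T .
\]
Thus $\Sigma_T$ has a limit $\Sigma$, with
\begin{equation}
 |\Sigma_T(\alpha)-\Sigma(\alpha)|\le C\alpha^{1-\theta}/T,
 \label{eq:rate}
\end{equation}
and the normalized partial sums of the $\lambda_i$ converge to it in $L^1$.
Pointwise convergence of concave functions implies convergence of their
derivatives almost everywhere. Hence $\rho_T$ and the empirical Lyapunov
law converge to the law $\rho$ with quantile function $\Sigma'$.

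\emph{The edge.} We have $\lambda_1\le\E_x\lambda_1^{(T)}$. Apply
Eq.~\eqref{eq:fixedT} and Lemma~\ref{lem:free}, and then let $T\to\infty$.
This gives $\E(\lambda_1-\lambda_e)_+\to0$. In particular, $\rho$ has no
mass above $\lambda_e$.

Conversely, the law of $|\fm(T,0)|^2$ has mass at least
$H(T)/(2\norm{\fm(T,0)}^2)\ge\alpha_T:=cT^{-4}$ above $H(T)/2$. Therefore
$\Sigma_T(\alpha_T)/\alpha_T\ge\lambda_e-C/T$. Equation~\eqref{eq:rate}
with $\theta=1/20$ gives
\[
 \Sigma(\alpha_T)/\alpha_T\ge\lambda_e-CT^{-4/5}.
\]
By Markov's inequality, $\rho$ has mass at least $\alpha_T/2$ within
$2CT^{-4/5}$ of $\lambda_e$. This is the bound $c\varepsilon^5$. Since
$\lambda_1$ is at least the average of any set of exponents, it also
follows that $\lambda_1\to\lambda_e$ in $L^1$.

\emph{Finite horizons.} Take $k=1$ or $k=\lceil\alpha N\rceil$, and let
$l$ be $\lambda_e$ or $\Sigma(\alpha)/\alpha$, respectively. Put
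$l_N=k^{-1}\sum_{i\le k}\lambda_i^{(T_N)}$. By submultiplicativity, $l_N$
is at most an average of identically distributed copies of the same
quantity at horizon $T$, plus $2\norm WT/T_N$. Letting $N\to\infty$ and
then $T\to\infty$ gives $\E(l_N-l)_+\to0$. On the other hand,
$\Delta_k\ge0$ gives $\liminf\E l_N\ge l$. Hence $l_N\to l$ in $L^1$, which
proves (i).

\emph{Symmetry.} The matrix $W$ is almost surely invertible. By
Eq.~\eqref{eq:dual}, $W^\tp$ conjugates $M^{-\tp}$ to the propagator with
connectivity $-W^\tp$. Thus
\[
 \lambda_{N+1-i}(W)=-2-\lambda_i(-W^\tp).
\]
The matrices $W$ and $-W^\tp$ have the same law. This completes (ii).

\emph{The tail bound.} Fix $T$ so large that
$\E_x\lambda_1^{(T)}\le\lambda_e+\varepsilon/2$ with probability tending to
one. On $\{\norm W\le K\}$, this is a $C_T/\sqrt N$-Lipschitz function of
$(\xi_{ij})$. Extend it with the same Lipschitz constant and apply Gaussian
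concentration about the median. Since $\lambda_1\le\E_x\lambda_1^{(T)}$,
this proves (iii).

\section{Temporal replay and the activity input}
\label{app:replay}

\subsection{Proof of Theorem~\ref{th:replay}}
Replay replaces $C_d(\tau)$ by $C_d(a\tau)$. After rescaling the lag,
\begin{equation}
 (1+\lambda_e(a))^2=\max_{\int\Psi^2=1}
 \int\big[g^2C_d\Psi^2-a^2(\Psi')^2\big]\dd\tau. \label{eq:rayleigh}
\end{equation}
This is convex in $a^2$, hence continuous. It is strictly decreasing
because the maximum is attained at a nonconstant function.

Test functions concentrated near zero give the limit $g^2C_d(0)$ as
$a\to0$. For the other limit, choose $b$ such that
$C_d\le\bar d^{\,2}+\varepsilon$ outside $[-b,b]$. For normalized $\Psi$ we
have $\int_{-b}^b\Psi^2\le2b\norm{\Psi'}_{L^2}$. The maximum therefore lies
between $g^2\bar d^{\,2}$ and $g^2(\bar d^{\,2}+\varepsilon)+g^4b^2/a^2$.
Equation~\eqref{eq:ac} restates the condition that the maximum exceeds one.

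For $a>a_c$, apply Theorem~\ref{th:limit}(iii). For $a<a_c$, part (ii)
gives $\rho((0,\infty))>0$. This proves the claim on the number of positive
exponents, and their normalized sum tends to
$\int\lambda_+\,\rho(\dd\lambda)>0$. Finally, $\Sigma$ is concave, with
$\Sigma(0)=0$, $\Sigma'(0)=\lambda_e>0$, and $\Sigma(1)=-1$. It changes
sign at exactly one point of $(0,1)$. That point is the limit of the
Kaplan--Yorke dimension divided by $N$.

\subsection{The DMFT process satisfies the assumptions}
For both activations, (A1) follows from the Gaussian tail of $x(0)$ and the
fact that $\psi'$ has a single, simple zero.

Put $q=C_x(0)$. For centered jointly Gaussian $X,X'$ with variance $q$ and
covariance $z$, let
\[
 \Phi(z)=\E[\phi(X)\phi(X')]=\sum_{n\ \rm odd}c_nz^n,\qquad
 c_n=\frac{(\E\phi^{(n)}(X))^2}{n!}.
\]
Gaussian differentiation gives
$\Phi^{(j)}(z)=\E[\phi^{(j)}(X)\phi^{(j)}(X')]$. Thus $\Phi$ is smooth on
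$[-q,q]$, with derivative bounds independent of $q$, and $C_d=\Phi'(C_x)$.
We have $c_1=\bar d^{\,2}$. Also $c_3>0$, because
$\E\psi''(X)=\E[X\psi'(X)]/q<0$. Equation~\eqref{eq:dmft} becomes
\begin{equation}
 C_x''=(1-g^2\bar d^{\,2})C_x-\mathcal N(C_x),\qquad
 \mathcal N(z)=g^2\sum_{n\ge3}c_nz^n. \label{eq:ode}
\end{equation}
In particular, $C_x$ is smooth. The conserved energy is zero because
$C_x\to0$, so
\begin{equation}
 (C_x')^2=(1-g^2\bar d^{\,2})C_x^2-2\int_0^{C_x}\mathcal N .
 \label{eq:energy}
\end{equation}
At $\tau=0$ this gives
\begin{equation}
 \kappa^2:=1-g^2\bar d^{\,2}=\frac2{q^2}\int_0^q\mathcal N>0.
 \label{eq:kappa}
\end{equation}

The right side of Eq.~\eqref{eq:energy} is positive for $0<C_x<q$, and
$C_x''(0)<0$. By uniqueness for Eq.~\eqref{eq:ode}, $C_x$ cannot reach
zero. It is therefore positive and decreasing for $\tau>0$, and it decays
exponentially. Thus $f$ is continuous and $f(0)>0$. All its moments are
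finite because $C_x$ is smooth.

Fourier transformation of Eq.~\eqref{eq:ode} gives
\[
 (\kappa^2+\omega^2)f\ge g^2c_3\,f*f*f .
\]
Fix $w_0>0$ with $f>0$ on $[-w_0,w_0]$. If $f\ge\delta$ on $[-w,w]$ and
$w\ge w_0$, then $f*f*f\ge\delta^3w^2/2$ on $[-2w,2w]$. Hence
$f\ge c\delta^3$ there, with $c$ independent of $w$. Iteration gives
\[
 f(\omega)\ge\exp[-C(1+|\omega|)^{\log_23}],
\]
so (A2) holds with $p=2$.

Differentiating Eq.~\eqref{eq:dmft} gives
$(\partial^2+g^2C_d)C_x'=C_x'$. As observed in Ref.~\cite{SCS}, this
eigenfunction changes sign and so is not the ground state. Hence
$\lambda_e(1)>0$, which also implies $g\sqrt{C_d(0)}>1$. Together with
$g\bar d<1$, this proves $1<a_c<\infty$.

\subsection{The threshold at the onset of chaos}
The inequality $C_x''(0)\le0$ reads $q\le g^2\E\phi(X)^2$. The ratio
$\E\phi(X)^2/q$ is continuous, is less than one for $q>0$, and tends to
zero as $q\to\infty$. Therefore $q\to0$ as $g\downarrow1$, and
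$c_3\to\psi''(0)^2/6>0$.

The uniform bound on $\Phi^{(5)}$ gives
$\mathcal N'(z)=3g^2c_3z^2[1+O(q^2)]$ for $|z|\le q$.
Equation~\eqref{eq:kappa} then gives $\kappa^2\sim g^2c_3q^2/2$. The
function $y(t)=C_x(t/\kappa)/q$ consequently solves
\[
 y''=y-2y^3+o(1),\qquad y(0)=1,\quad y'(0)=0.
\]
It converges to $\sech t$ locally uniformly. The convergence is uniform on
$\R$ because $y$ is positive and decreasing in $|t|$.

Since $g^2C_d-1=-\kappa^2+\mathcal N'(C_x)$, the rescaled potential tends
uniformly to $6\sech^2t-1$. Thus
\[
 \frac{(1+\lambda_e(a))^2-1}{\kappa^2}\to
 \sup\operatorname{spec}\big[a^2\partial_t^2+6\sech^2t-1\big].
\]
The ground state of the limiting operator is $\sech^\nu t$, where $\nu>0$
solves $a^2\nu(\nu+1)=6$. Its eigenvalue is
\[
 a^2\nu^2-1=\tfrac14\big(\sqrt{a^2+24}-a\big)^2-1 .
\]
This equals $3$ at $a=1$ and changes sign exactly at $a=5$.
Equation~\eqref{eq:five} follows, which completes the proof of
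Theorem~\ref{th:dmft}.

\end{document}
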